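# A short convergence proof for a regularization algorithm for generalized equilibrium, fixed point and monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Jiao proved strong convergence of a regularization algorithm in a real Hilbert space. It combines a generalized equilibrium problem, two inclusions with inverse-strongly monotone forward parts, and countably many nonexpansive mappings, all assumed to have a common solution. A short proof of their theorem is given here. One inequality comparing two forward-backward steps yields the descent estimate, the identification of weak limits and the convexity of the solution sets. The proof needs no asymptotic regularity, no limit $W$-mapping and no distinction between monotone and nonmonotone errors. The step sizes need only stay in compact subintervals of their usual ranges, the $W$-weights may be any numbers in $(0,1)$, and the coefficients need only satisfy $\sum\alpha_n=\infty$ and $\alpha_n/\beta_n\to0$.

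**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** viscosity approximation; generalized equilibrium problem; forward-backward step; maximal monotone operator; $W$-mapping; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(S)$ is the set of fixed points of a mapping $S$. The following classes of mappings will occur.

- $f:C\to C$ is a $k$-contraction, where $k\in(0,1)$, if $\|f(x)-f(y)\|\le k\|x-y\|$ on $C$.
- $S:C\to C$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ on $C$.
- $A:C\to H$ is $\alpha$-inverse-strongly monotone ($\alpha$-ism), where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.
- $N:H\to2^H$ is monotone if $\langle\eta-\eta',v-v'\rangle\ge0$ whenever $\eta\in Nv$ and $\eta'\in Nv'$. It is maximal monotone if, in addition, it has no proper monotone extension.

The first problem is the generalized equilibrium problem for $F:C\times C\to\mathbb R$ and $T:C\to H$. Its solution set is
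$$\operatorname{GEP}(F,T)=\{x\in C: F(x,y)+\langle Tx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The usual hypotheses on $F$ are that, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

The second problem asks for a common fixed point of nonexpansive mappings $S_1,S_2,\ldots:C\to C$. Given weights $t_i\in(0,1)$, the $W$-mappings [1] of this family are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_iU_{n,i+1}+(1-t_i)I\quad(i=n,\ldots,1),\qquad W_n=U_{n,1}.\tag{1.1}$$

The third problem asks for a point of
$$(A+N)^{-1}0=\{x\in C:-Ax\in Nx\},$$
where $A$ is ism and $N$ is maximal monotone.

Tian and Jiao [2, Theorem 3.1] treated these problems together by a viscosity iteration in the sense of Moudafi [3]. Their proof has seven steps and draws on nine lemmas. It compares consecutive iterates, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [4], and passes to the limit of the mappings $W_n$.

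Shorter routes to results of this kind are known. Aoyama and Kohsaka [5] and Aoyama and Toyoda [6] proved general theorems for sequences of mappings, using Maingé's lemma [7] in place of a comparison of consecutive iterates. The hypotheses of those theorems must then be verified for the composite mappings. The closest work we know is that of Sulaver [8], on a related scheme with an equilibrium resolvent and two projected steps of fixed size. It avoids the limit of $W_n$ by a descent inequality, which we also use. It then relies on nonexpansiveness of the component mappings, a comparison of resolvents with different parameters, the demiclosedness principle, and two cases according to whether the error is eventually monotone.

The proof below needs none of these last four arguments as a separate step. Every constraint is written as a zero set $(A+N)^{-1}0$, and all that is needed about these sets follows from the single inequality (2.4). Weak limits are identified by comparing the steps of the algorithm with one step taken from the limit point itself. A single subsequence argument then gives convergence. Beyond elementary Hilbert space facts, we quote only the two classical existence theorems that make the algorithm well defined.

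Several ingredients are due to others:

- The estimate for ism mappings inside (2.4) underlies Svaiter's view of a forward-backward step as an approximate resolvent [9].
- The monotone operator associated with a bifunction is taken from [10].
- Lemma 2.3 is the descent inequality of [8, Theorem 3.1].
- Moving a residual into the perturbation term of the final recursion is a known device for Halpern-type methods; see, for example, [11].
- The last step is the usual proof of Xu's lemma [12].

Our contribution is the use of (2.4) for all the constraints at once, and the resulting short proof.

Section 2 contains the lemmas, and Section 3 proves the convergence theorem. Section 4 recovers the theorem of [2] and a version for variational inequalities. Section 5 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences have weakly convergent subsequences, and $C$ is weakly closed. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and
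$$q=P_Kx\iff q\in K\ \text{ and }\ \langle x-q,y-q\rangle\le0\quad\forall y\in K.\tag{2.1}$$

The existence theorems mentioned above are the following.

**Lemma 2.1**

1. (Minty [13]) *A monotone operator $N$ is maximal if and only if $I+rN$ is onto for every $r>0$. In that case $J_r^N=(I+rN)^{-1}$ is single-valued on $H$.*
2. (Blum and Oettli [14]; see also [15]) *If $F$ satisfies* (A1)-(A4), *then for all $x\in H$ and $r>0$ there is $v\in C$ with $F(v,y)+\frac1r\langle y-v,v-x\rangle\ge0$ for all $y\in C$.*

For $A:C\to H$, a maximal monotone $N$ and $r>0$, define the forward-backward step $G_r=G_r^{A,N}=J_r^N(I-rA):C\to H$. Thus
$$v=G_rx\iff\frac{x-v}{r}-Ax\in Nv.\tag{2.2}$$
In particular, $\operatorname{Fix}(G_r)=(A+N)^{-1}0$ for every $r>0$.

The other two problems also have this form.

*Equilibrium problems.* Let $F$ satisfy (A1)-(A4). Put
$$Ev=\{\eta\in H:F(v,y)\ge\langle\eta,y-v\rangle\ \ \forall y\in C\}\quad\text{for }v\in C,$$
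and $Ev=\emptyset$ for $v\notin C$. If $\eta\in Ev$ and $\eta'\in Ev'$, then (A2) gives $\langle\eta'-\eta,v-v'\rangle\le F(v,v')+F(v',v)\le0$, so $E$ is monotone. Lemma 2.1(2) says that $I+rE$ is onto, so $E$ is maximal. By the definitions, $(T+E)^{-1}0=\operatorname{GEP}(F,T)$, and for $x,u\in C$,
$$u=G_\lambda^{T,E}x\iff F(u,y)+\langle Tx,y-u\rangle+\frac1\lambda\langle y-u,u-x\rangle\ge0\quad\forall y\in C.\tag{2.3}$$

*Fixed point problems.* Let $S$ be nonexpansive. Expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ shows that $I-S$ is $\frac12$-ism. The pair $(A,N)=(I-S,0)$ has zero set $\operatorname{Fix}(S)$, and $G_1=S$.

The next lemma therefore applies to all three problems.

**Lemma 2.2** *Let $A:C\to H$ be $\alpha$-ism, let $N$ be maximal monotone, and put $Z=(A+N)^{-1}0$.*

1. *For $x\in C$, $p\in Z$ and $r>0$,*
$$\|G_rx-p\|^2\le\|x-p\|^2-\Bigl(1-\frac r{2\alpha}\Bigr)\|x-G_rx\|^2.$$
2. *If $x_n\in C$, $x_n\rightharpoonup w$, $\inf_nr_n>0$ and $x_n-G_{r_n}x_n\to0$, then $w\in Z$.*
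3. *$Z$ is closed and convex.*

*Proof* Take two steps $v=G_rx$ and $v'=G_{r'}x'$, with displacements $\xi=x-v$ and $\xi'=x'-v'$. Use (2.2) and the monotonicity of $N$, and then $v-v'=(x-x')-(\xi-\xi')$. This gives
$$
\begin{aligned}
\Bigl\langle\frac\xi r-\frac{\xi'}{r'},\,v-v'\Bigr\rangle
&\ge\langle Ax-Ax',v-v'\rangle\\
&\ge\alpha\|Ax-Ax'\|^2-\|Ax-Ax'\|\,\|\xi-\xi'\|
\ \ge\ -\frac{\|\xi-\xi'\|^2}{4\alpha}.
\end{aligned}\tag{2.4}
$$

(1) Choose $x'=p$, so that $v'=p$ and $\xi'=0$. Then (2.4) reads $2\langle\xi,v-p\rangle\ge-\frac r{2\alpha}\|\xi\|^2$. Insert this in $\|x-p\|^2=\|v-p\|^2+2\langle\xi,v-p\rangle+\|\xi\|^2$.

(2) We have $w\in C$. Choose $(x,r)=(x_n,r_n)$ and $(x',r')=(w,\alpha)$. As $n\to\infty$, both $\xi$ and $\xi/r_n$ tend strongly to $0$, while $v-v'\rightharpoonup w-v'=\xi'$. In the limit, (2.4) becomes
$$-\frac{\|\xi'\|^2}{\alpha}\ge-\frac{\|\xi'\|^2}{4\alpha}.$$
Hence $\xi'=0$, that is, $w=G_\alpha w$.

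(3) We have $Z=\{p\in C:\|G_\alpha x-p\|^2\le\|x-p\|^2\ \ \forall x\in C\}$. One inclusion follows from (1), and the other by taking $x=p$. Each of these inequalities is affine in $p$, since $\|p\|^2$ cancels. □

The last lemma is the descent inequality for $W$-mappings, which we prove for completeness.

**Lemma 2.3** (cf. [8, Theorem 3.1]) *Let $W_n$ be given by* (1.1), *and put $\omega_i=t_1\cdots t_i(1-t_i)>0$. For $z\in C$ and $p\in\bigcap_i\operatorname{Fix}(S_i)$,*
$$\|W_nz-p\|^2\le\|z-p\|^2-\sum_{i=1}^n\omega_i\|S_iU_{n,i+1}z-z\|^2.$$

*Proof* Put $D_i=\|z-p\|^2-\|U_{n,i}z-p\|^2$. The identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,$$
together with $\|S_iU_{n,i+1}z-p\|\le\|U_{n,i+1}z-p\|$, gives
$$D_i\ge t_iD_{i+1}+t_i(1-t_i)\|S_iU_{n,i+1}z-z\|^2.$$
Apply this successively for $i=1,\ldots,n$, and use $D_{n+1}=0$. □

## 3 Main results

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F:C\times C\to\mathbb R$ satisfy* (A1)-(A4), *and let $f:C\to C$ be a $k$-contraction. Let $A,B,T:C\to H$ be $\alpha$-, $\beta$- and $\tau$-ism, respectively, and let $N,M$ be maximal monotone operators with domains in $C$. Let $S_i:C\to C$ be nonexpansive, and define $W_n$ by* (1.1) *with weights $t_i\in(0,1)$. Suppose that*
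$$\Omega=\operatorname{GEP}(F,T)\cap\bigcap_{i=1}^\infty\operatorname{Fix}(S_i)\cap(A+N)^{-1}0\cap(B+M)^{-1}0\ne\emptyset.$$
*Starting from $x_1\in C$, let $u_n\in C$ and $y_n,z_n,x_{n+1}$ be given by*
$$
\begin{cases}
F(u_n,y)+\langle Tx_n,y-u_n\rangle+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
y_n=J^N_{r_n}(u_n-r_nAu_n),\\
z_n=J^M_{s_n}(y_n-s_nBy_n),\\
x_{n+1}=\alpha_nf(y_n)+\beta_nW_nz_n+\gamma_nx_n.
\end{cases}\tag{3.1}
$$
*Here $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, and, for some constants $a,b,c,d,e,g$:*

(i) $0<a\le r_n\le b<2\alpha$;

(ii) $0<c\le\lambda_n\le d<2\tau$;

(iii) $0<e\le s_n\le g<2\beta$;

(iv) $\sum_n\alpha_n=\infty$ *and* $\alpha_n/\beta_n\to0$.

*Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ satisfying*
$$\langle q-f(q),q-x\rangle\le0\quad\forall x\in\Omega,\tag{3.2}$$
*or, equivalently, $q=P_\Omega f(q)$.*

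*Proof* By (2.3) and the definition of $G_r$,
$$u_n=G^{T,E}_{\lambda_n}x_n,\qquad y_n=G^{A,N}_{r_n}u_n,\qquad z_n=G^{B,M}_{s_n}y_n.$$
So the iteration is well defined and stays in $C$. By Lemma 2.2(3), $\Omega$ is closed and convex. The contraction $P_\Omega f$ of $C$ has a unique fixed point $q$, and by (2.1) this is the unique solution of (3.2) in $\Omega$. Put $h=f(q)-q$ and $\mu=1-k^2$.

**Step 1.** *The sequence $\{x_n\}$ is bounded and satisfies the recursion* (3.5) *below.*

For $i\le n$, put $\zeta_{n,i}=S_iU_{n,i+1}z_n-z_n$, so that $U_{n,i}z_n=z_n+t_i\zeta_{n,i}$. Let $\kappa=1-\max\{\frac b{2\alpha},\frac d{2\tau},\frac g{2\beta}\}>0$ and
$$R_n=\kappa\bigl(\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-z_n\|^2\bigr)+\sum_{i=1}^n\omega_i\|\zeta_{n,i}\|^2.$$
Three applications of Lemma 2.2(1), followed by Lemma 2.3, give
$$\|y_n-q\|\le\|x_n-q\|,\qquad\|W_nz_n-q\|^2\le\|x_n-q\|^2-R_n.\tag{3.3}$$
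By (3.1),
$$x_{n+1}-q-\alpha_nh=\alpha_n\bigl(f(y_n)-f(q)\bigr)+\beta_n(W_nz_n-q)+\gamma_n(x_n-q).\tag{3.4}$$
Taking norms and using (3.3), we get
$$\|x_{n+1}-q\|\le\bigl(1-(1-k)\alpha_n\bigr)\|x_n-q\|+\alpha_n\|h\|.$$
By induction, $\|x_n-q\|\le L:=\max\{\|x_1-q\|,\|h\|/(1-k)\}$ for all $n$.

Taking squared norms in (3.4) instead, and using (3.3) and the convexity of $\|\cdot\|^2$, we get
$$\|x_{n+1}-q-\alpha_nh\|^2\le(1-\mu\alpha_n)\|x_n-q\|^2-\beta_nR_n.$$
The left side is at least $\|x_{n+1}-q\|^2-2\alpha_n\langle h,x_{n+1}-q\rangle$. Hence
$$\|x_{n+1}-q\|^2\le(1-\mu\alpha_n)\|x_n-q\|^2+\alpha_n\delta_n,\qquad\delta_n:=2\langle h,x_{n+1}-q\rangle-\frac{\beta_n}{\alpha_n}R_n.\tag{3.5}$$

**Step 2.** *We have $\limsup_n\delta_n\le0$.*

Otherwise there are $\varepsilon>0$ and a subsequence along which $\delta_n\ge\varepsilon$ and $x_n\rightharpoonup w$. All limits in this step are taken along that subsequence. Since $\delta_n>0$,
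$$0\le R_n\le2L\|h\|\,\frac{\alpha_n}{\beta_n}\to0.$$
Thus $x_n-u_n$, $u_n-y_n$, $y_n-z_n$ and, for each fixed $i$, $\zeta_{n,i}$ all tend to $0$. It follows that $u_n$, $y_n$, $z_n$ and each $U_{n,i}z_n$ converge weakly to $w$. Also, for $n>i$,
$$U_{n,i+1}z_n-S_iU_{n,i+1}z_n=t_{i+1}\zeta_{n,i+1}-\zeta_{n,i}\to0.$$
Apply Lemma 2.2(2) to the pairs $(T,E)$, $(A,N)$, $(B,M)$ and $(I-S_i,0)$, at the points $x_n$, $u_n$, $y_n$ and $U_{n,i+1}z_n$, with steps $\lambda_n$, $r_n$, $s_n$ and $1$, respectively. This gives $w\in\Omega$.

Moreover, $\alpha_n\le\alpha_n/\beta_n\to0$ and $\{f(y_n)\}$ is bounded, so
$$x_{n+1}-x_n=\alpha_n\bigl(f(y_n)-x_n\bigr)+\beta_n(z_n-x_n+t_1\zeta_{n,1})\to0.$$
Therefore
$$\varepsilon\le\delta_n\le2\langle h,x_{n+1}-q\rangle\to2\langle h,w-q\rangle.$$
The limit is at most $0$ by (3.2), which is a contradiction.

**Step 3.** *We have $x_n\to q$.*

Given $\varepsilon>0$, choose $m$ such that $\delta_n\le\mu\varepsilon$ for $n\ge m$. For these $n$, (3.5) gives
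$$\|x_{n+1}-q\|^2-\varepsilon\le(1-\mu\alpha_n)\bigl(\|x_n-q\|^2-\varepsilon\bigr).$$
Iterating, we obtain
$$\|x_{n+1}-q\|^2-\varepsilon\le L^2\prod_{j=m}^n(1-\mu\alpha_j).$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $\limsup_n\|x_n-q\|^2\le\varepsilon$, and $\varepsilon>0$ was arbitrary. □

## 4 Theorems

We first recover the main theorem of [2].

**Theorem 4.1** ([2, Theorem 3.1]) *Take the setting and the iteration of Theorem* 3.1, *with $0<t_i\le l<1$. Assume* (i)-(iii) *and, in place of* (iv), *that*

1. $r_{n+1}-r_n\to0$, $\lambda_{n+1}-\lambda_n\to0$ *and* $s_{n+1}-s_n\to0$;
2. $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
3. $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1$.

*Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$, the unique solution of* (3.2) *in $\Omega$.*

*Proof* We have $\liminf_n\beta_n=1-\limsup_n\gamma_n>0$, so $\alpha_n/\beta_n\to0$ and Theorem 3.1 applies. □

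Condition (1), the lower bound in (3) and the uniform bound $l$ were not used.

**Remark** In [2] the weights of $W_n$ are also denoted by $\gamma_i$. Theorem 3.1 covers both the reading $t_i=\gamma_i$ and the reading in which the two sequences are unrelated. The introduction of [2] allows zero weights, but the lemma that its theorem refers to uses positive ones. Positivity cannot be dropped, because $t_i=0$ removes $S_i,S_{i+1},\ldots$ from the iteration.

Next, let $\operatorname{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}$.

**Theorem 4.2** *Let $C,F,f,A,B,T,S_i,W_n$ and the parameters be as in Theorem* 3.1, *including* (i)-(iv). *Suppose that*
$$\Omega=\operatorname{GEP}(F,T)\cap\bigcap_{i=1}^\infty\operatorname{Fix}(S_i)\cap\operatorname{VI}(C,A)\cap\operatorname{VI}(C,B)\ne\emptyset.$$
*Then the sequence generated by* (3.1), *with both resolvents replaced by $P_C$, converges strongly to $q=P_\Omega f(q)$.*

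*Proof* Take $N=M$ to be the operator $E$ of the zero bifunction, which is the normal cone operator of $C$. By (2.1), its resolvents equal $P_C$. The two zero sets are $\operatorname{VI}(C,A)$ and $\operatorname{VI}(C,B)$, so Theorem 3.1 applies. □

## 5 Conclusion

The strong convergence theorem of Tian and Jiao follows from the inequality (2.4), the descent inequality for $W$-mappings and one subsequence argument. Weak limits are examined only along indices where $\delta_n$ is positive, and there the residuals are automatically of order $\alpha_n/\beta_n$. For this reason the proof never compares consecutive parameters, and the theorem holds under conditions (i)-(iv) of Theorem 3.1 for arbitrary weights in $(0,1)$.

## References

1. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwan. J. Math. **5**, 387-404 (2001)
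2. Tian, M, Jiao, S-W: A regularization algorithm for a common solution of generalized equilibrium problem, fixed point problem and the zero points of the sum of two operators. J. Inequal. Appl. **2015**, 311 (2015)
3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
4. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227-239 (2005)
5. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
6. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757
7. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
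8. Sulaver, E: Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
9. Svaiter, BF: A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. arXiv:1204.1353
10. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**, 27-41 (2010)
11. Yao, Y, Liou, Y-C, Postolache, M: Self-adaptive algorithms for the split problem of the demicontractive operators. Optimization **67**, 1309-1319 (2018)
12. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
13. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
14. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
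15. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
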